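# Exponential Behavior of the Out-of-Kilter Method on Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh showed that the Out-of-Kilter method can need on the order of $n^5$ steps, and no more, to find a shortest path from a source to one sink. We show that a second sink makes the worst case exponential. Our networks are acyclic and uncapacitated. They have one source, $O(n)$ nodes and arcs, some negative costs, and costs and demands of $O(n)$ digits. We use Fulkerson's version of the method, in which a selected arc is kept until it is in kilter, and start from zero flows and node numbers.

With two sinks, one ordering of the arcs forces $2^n$ augmentations, however the augmenting paths are chosen. With 144 sinks, every run makes at least $2^n$ augmentations, so no rule for selecting arcs or paths can help. In both cases the method can be made to reproduce a successive shortest path computation on any given network with positive integer capacities and costs.

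The first result is impossible with one sink, the second is impossible on acyclic networks with two sinks, and both require exponentially large demands.

## Introduction

The Out-of-Kilter method of Fulkerson [4] and Minty [7] accepts arc costs of either sign. Zadeh [9] showed that with non-negative costs it augments along cheapest paths. In his terminology it is then a "Path" algorithm. He also observed that it treats negative arcs as if they were free, and must later correct the resulting errors. For a shortest $s$-$t$ path he found the worst case to be of order $n^5$. He proposed removing the negative costs first and then applying a Path algorithm.

We ask how expensive these errors can become on shortest path problems, and whether a good choice of arcs avoids them. The example in [9] is analyzed for one order of the arcs.

Suppose that given amounts are to be sent from one source to $k$ sinks in an acyclic network without capacities. Zadeh's procedure needs one shortest path computation and $k$ augmentations. For Out-of-Kilter, started from zero flows and node numbers, we obtain the following worst-case numbers of augmentations on networks with $m$ arcs.

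| Sinks | Best choice of arcs and paths | Worst choice |
|---|---|---|
| 1 | $O(m)$ | $O(m)$ |
| 2 | $O(m)$ | $2^{\Omega(m)}$ |
| 144 | $2^{\Omega(m)}$ | $2^{\Omega(m)}$ |

The first row is implicit in [9]. In a sensitivity study even one sink can be exponential, if the starting flow uses two paths and the arcs are taken in a bad order.

Exponential examples for Path algorithms, and hence for Out-of-Kilter, go back to Zadeh [8]. They are minimum cost flow problems that depend on capacities or on many supplies. To our knowledge, the strongest earlier example for Out-of-Kilter on shortest path problems is that of [9]. Johnson's exponential example [6] concerns a different method, Dijkstra's algorithm with rescanning. Scaling versions of Out-of-Kilter are polynomial [2], [5], and our bounds do not apply to them.

We borrow three ideas. The network we simulate is Disser and Skutella's simplification [1] of Zadeh's, with different costs. The replacement of a capacity by a supply is classical [3]. The use of augmentations to compute a linear recurrence comes from the non-terminating maximum flow examples of Ford and Fulkerson [3] and Zwick [10]. The new step is to make the method build all the required capacities out of a fixed number of demands, whichever arcs it selects.

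## Review of the Method

A *shortest path problem* will mean an acyclic network with integer costs $d_{ij}$, zero lower bounds and no capacities. It has a source $s$ and sinks $t_i$, reachable from $s$, with positive integer demands $b_i$. Capacities larger than the total demand would change nothing below.

As in [9], we obtain a circulation problem by adding *return arcs* $(t_i,s)$ with lower bound and capacity $b_i$. The other arcs are *ordinary*. The *modified cost* of an ordinary arc is $r_{ij}=\pi_i+d_{ij}-\pi_j$. The following moves are *admissible*:

1. forward along an ordinary arc with $r_{ij}\le 0$;
2. backward along an ordinary arc with $r_{ij}\ge 0$ and $f_{ij}>0$;
3. forward along a return arc that is not full.

A *phase* selects an out-of-kilter arc $(\alpha,\beta)$ and repeats the following step until that arc is in kilter. Label all nodes reachable from $\beta$ by admissible moves.

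- If $\alpha$ is labeled, choose any simple admissible path from $\beta$ to $\alpha$. Send as much flow as possible around the cycle formed by this *augmenting path* and $(\alpha,\beta)$.
- Otherwise lower the node numbers of all labeled nodes equally, stopping no later than when a nonzero modified cost reaches zero.

Lowering the labeled nodes is equivalent to raising the others, as in [4]. An arc that is in kilter stays in kilter.

We regard node numbers as falling continuously at unit speed, and augmentations as taking no time. We always start with $\pi=0$ and with no flow on arcs of positive cost. The *zero start* also has $f=0$.

**Lemma 1:** At all times:

a) Every ordinary arc has $r_{ij}\ge\min(d_{ij},0)$, and has $r_{ij}\le0$ if $f_{ij}>0$.

b) Let $P$ be a path of ordinary arcs from $i$ to $j$ whose backward arcs have non-negative cost and positive flow. Then $\pi_j-\pi_i$ is at most the sum of the positive costs on the forward arcs of $P$.

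**Proof:** A modified cost falls only on an arc from a labeled to an unlabeled node. It is then positive, and it stops at zero. It rises only on an arc from an unlabeled to a labeled node. If that arc has flow, its modified cost is negative and again stops at zero. Flow is added only where $r_{ij}\le 0$. This proves a).

By a), the node number increases by at most $\max(d_{ij},0)$ along a forward arc of $P$, and does not increase along a backward arc. This proves b). ∎

So the out-of-kilter arcs are the return arcs that are not full and the arcs with $r_{ij}<0$. The latter have negative cost and can be crossed only forward, even when they carry flow.

## Outline of the Construction

Let $H$ be a loopless network with source $\sigma$, sink $\tau$, and positive integer capacities $c_a$ and costs $h_a$. A *Path computation* on $H$ is a sequence of augmentations along cheapest augmenting $\sigma$-$\tau$ paths, leading from zero flow to a maximum flow. Out-of-Kilter *reproduces* it if the flows on certain arcs, one for each arc of $H$, pass through the same sequence, one augmentation at a time.

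The construction has three parts.

1. An uncapacitated arc carrying $c$ units, when crossed backward, acts as an arc of capacity $c$. Negative arcs isolate such arcs from one another.
2. A series of rounds copies and adds these flows until every capacity of $H$ is present. A last round reproduces a Path computation on $H$.
3. Several copies are connected so that every order of selection sets off an undamaged copy.

## Details

**The network to be simulated.** Let $H_0$ be one arc $(\sigma_0,\tau_0)$ of capacity and cost 1. Form $H_i$ from $H_{i-1}$ by adding a source $\sigma_i$, a sink $\tau_i$, and four arcs of capacity $2^{i-1}$. The arcs $(\sigma_i,\sigma_{i-1})$ and $(\tau_{i-1},\tau_i)$ cost 1. The arcs $(\sigma_i,\tau_{i-1})$ and $(\sigma_{i-1},\tau_i)$ cost $3^i$.

**Lemma 2** (cf. [1], [8])**:** Every Path computation on $H_n$ has at least $2^n$ augmentations. The same holds if all capacities are multiplied by a common factor.

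**Proof:** Let $C_i(\phi)$ be the minimum cost of a flow of value $\phi\le 2^i$ in $H_i$. We show that $C_i$ has $2^i$ distinct slopes, all in $[1,\,2\cdot3^i-1]$. This is clear for $i=0$.

Put $w=3^i$, and let $z$ units pass through $H_{i-1}$. The two cheap arcs carry $\phi+z$ in total, and the two expensive arcs carry $\phi-z$. The feasible range is $0\le z\le\min(\phi,2^i-\phi)$, and the cost is
$$(w+1)\phi-(w-1)z+C_{i-1}(z).$$
Every slope $\lambda$ of $C_{i-1}$ is less than $w-1$, so the largest $z$ is optimal. The slopes of $C_i$ are therefore the numbers $\lambda+2<w+1$ and $2w-\lambda>w+1$, as required.

Each augmentation accounts for one slope, and scaling the capacities preserves the slopes. ∎

**Programs.** A *program* starts with a list containing the number 1. Step $j$ removes a *group* of one or two entries and inserts two copies of their sum $z_j$. A program for $H$ ends with a separate entry $c_a$ for each arc $a$. Other entries may be left over. Let $J\ge1$ be the number of steps.

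Keeping a spare 1 and using binary expansions gives a program with $J\le\sum_a(1+4\log_2c_a)$.

For $H_n$ there is a shorter one. Copy the 1 once and set one copy aside for $H_0$. For $i=1,\dots,n$, make six entries $2^{i-1}$ out of one in five steps, set four aside, and add the other two. Then
$$J=6n+1,\qquad \sum_j z_j=7\cdot2^n-6 .$$

**Registers and valves.** A *register* $R$ is an arc $(x_R,y_R)$ of non-negative cost between two new nodes. It has a *value* $|R|$, the flow it is meant to hold. The entries of the program will be registers. The *initial* registers cost 0.

A *valve* is an arc of cost $-M$, where $M$ is fixed later. A *delayed valve* is a valve followed by an arc of cost 1, with a new node between them. To *attach* $R$ from a node set $X$ to a node set $Y$, add a valve from each node of $X$ to $x_R$, and a delayed valve from $y_R$ to each node of $Y$.

**Rounds $1,\dots,J$.** Round $j$ *consumes* a register $T=T_j$ and one or two groups of other registers. It has a *feed* node $q$ and two nodes $v_j,u_j$. With $g=10^j$, it adds the following.

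a) For each group $\Gamma$, two registers of cost $g$ and value $\sum_{Z\in\Gamma}|Z|$. The first, $\Gamma'$, is attached from $q$ to $\{y_Z:Z\in\Gamma\}$. The second, $\Gamma''$, is attached from $\{x_Z:Z\in\Gamma\}$ to $y_T$.

b) A register $T'$ of cost $6g$, attached from $q$ to $y_T$. Its value is $|T|$ minus the total value of the groups. This will always be positive.

c) An *exit arc* $(x_T,u_j)$ of cost $g$.

**Round $J+1$.** Put $K=10^{J+1}$. Add the nodes of $H$, and arcs $(v_{J+1},\sigma)$ and $(\tau,u_{J+1})$ of cost $K$. For each arc $a=(i,k)$ of $H$, let $R$ be its register of value $c_a$. Add $(i,y_R)$ with cost 0, and $(x_R,k)$ with cost $Kh_a$ plus the cost of $R$.

Round $j$ is meant to run during $[\theta_{j-1},\theta_j)$, where
$$\theta_0=0,\qquad \theta_j=10^{j+1}\ \ (1\le j\le J),\qquad \theta_{J+1}=\Theta=K\Bigl(4+\sum_ah_a\Bigr).$$
We always take $M\ge\Theta$. The rounds are assembled in two ways.

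**Machine A** uses one phase per round. The nodes $u_j,v_j$, for $1\le j\le J+1$, are all new. They are joined by *triggers* $(u_j,v_j)$ of cost $-(\theta_j-\theta_{j-1})$. Round $j\le J$ has feed $v_j$ and a single group, that of step $j$ of the program. We put $T_{j+1}=T_j'$. The initial registers are the program's 1 and $T_1$, with $|T_1|=1+\sum_j z_j$.

**Machine B** runs within one phase. All the $u_j$ are one node $u$, all the $v_j$ are one node $v$, and there are no triggers. Define
$$F_{J+2}=F_{J+1}=1,\qquad F_j=F_{j+1}+F_{j+2}+z_j .$$
Round $j\le J$ consumes the group of step $j$ and three registers $S_j,T_j,W_j$ of values $F_j,F_j,F_{j+1}$. Its second group is $\{W_j\}$. Its feed is $x_{S_j}$, and it has an *entry arc* $(v,y_{S_j})$ of cost $10^j$. We put
$$S_{j+1}=\{W_j\}',\qquad T_{j+1}=\{W_j\}'',\qquad W_{j+1}=T_j' .$$
By the recurrence, these have the required values. The initial registers are the program's 1 and $S_1,T_1,W_1$.

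Both machines have $O(J)$ nodes and arcs, and both are acyclic. To see the latter, list the $x$-nodes by the round producing them, in Machine A placing $u_j,v_j$ just before those of round $j$. Continue with $\tau,u_{J+1},v_{J+1}$ and the other nodes of $H$. End with the $y$-nodes in reverse order of rounds, inserting the middle nodes of the delayed valves.

## Example

Consider round 1 of Machine A with group $\Gamma=\{Z\}$, where $Z$ holds 1 and $T$ holds 5. The trigger is selected at time 0.

At time 32 a path becomes admissible that runs from $v_1$ forward through $\Gamma'$, backward through $Z$, forward through $\Gamma''$, backward through $T$, and on to $u_1$. At time 71 the path forward through $T'$ and backward through $T$ becomes admissible.

| Flow | $Z$ | $T$ | $\Gamma'$ | $\Gamma''$ | $T'$ |
|---|---|---|---|---|---|
| At the start | 1 | 5 | 0 | 0 | 0 |
| After time 32 | 0 | 4 | 1 | 1 | 0 |
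| After time 71 | 0 | 0 | 1 | 1 | 4 |

The flow in $Z$ has been duplicated at the expense of $T$. The valves prevent later rounds from undoing this.

## How the Machines Run

Suppose a machine is part of a larger network. Its initial registers hold their values and its other arcs are empty. We say it is *driven* by a clock $\theta$ if $\theta$ is continuous and non-decreasing, goes from a value below 10 to $\Theta$, and the following hold whenever $\theta_{j-1}\le\theta<\theta_j$.

- **(D1)** All node numbers in the machine lie in $[-\theta,0]$.
- **(D2)** $\pi_{u_j}-\pi_{v_j}\ge\theta-10^j$.
- **(D3)** An augmenting path that uses arcs of the machine does so in one subpath from $v_j$ to $u_j$, not containing the $j$th trigger.

**Lemma 3:** A driven machine reproduces a Path computation on $H$ during round $J+1$.

**Proof:** By (D1), valves and delayed valves can be crossed only forward, and an arc of cost greater than $\theta$ cannot be crossed at all.

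We show by induction that when round $j$ begins:

- the registers consumed earlier are empty;
- the other registers that are initial or were produced earlier hold their values;
- the arcs of rounds $j,j+1,\dots$ are empty.

*Rounds $j\le J$.* Two kinds of node cannot lie on the subpath in (D3).

1. A node $y_R$ with $R$ consumed before round $j$. Since $R$ is empty, one can continue only to nodes of the same kind, or back to $v$ along an entry arc.
2. A node $x_R$ with $R$ produced after round $j$. Only valves enter it. Its outgoing arcs are valves to nodes of the same kind, and arcs of cost at least $10^{j+1}>\theta$.

Write $S=S_j$, $T=T_j$ and $g=10^j$. In Machine A the subpath starts at the feed. In Machine B it must go from $v$ to $y_S$, and then backward through $S$ to the feed. From there it enters some $\Gamma'$ or $T'$. With the two kinds of node excluded, the only continuations are
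$$q,\ x_{\Gamma'},\ y_{\Gamma'},\ y_Z,\ x_Z,\ x_{\Gamma''},\ y_{\Gamma''},\ y_T,\ x_T,\ u_j\qquad(Z\in\Gamma) \tag{1}$$
and
$$q,\ x_{T'},\ y_{T'},\ y_T,\ x_T,\ u_j . \tag{2}$$
Neither uses a register consumed earlier or an arc of a later round. So this description stays valid throughout the round.

An augmentation along (1) removes equal amounts from $Z$ and $T$, and adds that amount to both $\Gamma'$ and $\Gamma''$. One along (2) moves flow from $T$ to $T'$. In Machine B, the registers $S$ and $T$ always hold equal flows.

Consider a moment when $\theta=5.5g$. Register $T'$ costs $6g$ and has not been used, so $T$ is not empty. If some $Z$ were not empty, Lemma 1b applied to the subpath of type (1) would give $\pi_{u_j}-\pi_{v_j}\le4g+2$. But (D2) gives at least $4.5g$. Hence every $Z$ is empty, and each $\Gamma'$ and $\Gamma''$ holds its value.

Now let $\theta=9.5g$. If $T$ were not empty, the subpath of type (2) would give $\pi_{u_j}-\pi_{v_j}\le8g+1$, while (D2) gives at least $8.5g$. Hence $T$ and $S$ are empty and $T'$ holds its value. This completes the induction.

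*Round $J+1$.* Nodes of the first kind are still excluded. The registers of the arcs of $H$ are never consumed, so no valves leave their $x$-nodes. The subpath therefore goes to $\sigma$, then to $\tau$, then to $u_{J+1}$. Between $\sigma$ and $\tau$ it consists of segments $i,y_R,x_R,k$ or their reversals, where $R$ is the register of $a=(i,k)$.

It follows that $(i,y_R)$ and $(x_R,k)$ always carry the same flow $\phi_a$, that $R$ carries $c_a-\phi_a$, and that $\phi$ is a feasible flow in $H$. Lemma 1a, applied to these three arcs, gives
$$\phi_a<c_a\ \Rightarrow\ \pi_k-\pi_i\le Kh_a,\qquad\quad \phi_a>0\ \Rightarrow\ \pi_k-\pi_i\ge Kh_a. \tag{3}$$
On a segment of the augmenting path all three modified costs are zero, so $\pi_k-\pi_i=Kh_a$. Thus each augmentation of $\phi$ uses a cheapest augmenting path in $H$.

As long as $\phi$ is not maximum, (3) and Lemma 1 give $\pi_{u_{J+1}}-\pi_{v_{J+1}}\le K(2+\sum_a h_a)$. This contradicts (D2) at $\theta=\Theta-K/2$, so $\phi$ is maximum by then. ∎

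If all initial flows are multiplied by a common factor, the same proof applies with the capacities of $H$ multiplied by that factor.

## A Bad Example with Two Sinks

**Theorem 1:** Let $H$ have a program of $J$ steps. There is a shortest path problem with two sinks and $O(J)$ nodes and arcs, together with an ordering of its arcs, with the following property. From the zero start, selecting arcs in that order, Out-of-Kilter reproduces a Path computation on $H$ in one phase, whichever augmenting paths it chooses.

For $H=H_n$ there are $O(n)$ nodes and arcs, the costs have $O(n)$ digits, the demands are $1$ and $7\cdot2^n-5$, and that phase has at least $2^n$ augmentations.

**Proof:** Take Machine A with $M=\Theta$. For each initial register $R$, add a valve $(s,x_R)$ and make $y_R$ a sink with demand $|R|$. List the return arcs first, then the triggers in order, then the other arcs.

In the first two phases the only admissible path to $y_R$ is $s,x_R,y_R$. So these phases fill the initial registers without changing a node number.

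Let $\theta$ be the time. Only an arc of cost $10^j$ enters $u_j$, and only the trigger enters $v_j$. Hence neither node is lowered before time $\theta_{j-1}$. Inductively, the $j$th trigger is selected at time $\theta_{j-1}$. During its phase $\pi_{u_j}-\pi_{v_j}=\theta-\theta_{j-1}$, so it comes into kilter at time $\theta_j$.

This gives (D2), and (D1) is immediate. Node $s$ cannot be labeled, because the return arcs are full and only valves leave $s$. This gives (D3). Apply Lemmas 2 and 3. ∎

## A Bad Example for Every Selection Rule

The proof of Theorem 1 needs the valves to be selected last. We now remove all assumptions on the order.

**Theorem 2:** Let $H$ have a program of $J$ steps. There is a shortest path problem with 144 sinks and $O(J)$ nodes and arcs with the following property. Every run of Out-of-Kilter from the zero start has a phase that reproduces a Path computation on $H$, with the capacities multiplied by a common factor.

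For $H=H_n$ there are $O(n)$ nodes and arcs, all data have $O(n)$ digits, and every run makes at least $2^n$ augmentations.

**Traps.** Let $C$ be the sum of the positive costs in Machine B. Put
$$L=C+\Theta+2,\qquad M=4L,\qquad Q=2F_1+F_2+2 .$$
A *trap* consists of an *entrance* $e$, a node $o$, and two *wings*. Each wing is a copy of Machine B with one more node $p$ and the following arcs:

a) valves $(e,v)$ and $(e,x_R)$, for each initial register $R$;

b) arcs $(v,p)$, $(e,u)$ and $(e,y_R)$ of cost 0, for each non-initial register $R$.

The six *ends* of a wing are $p$, $u$, and the $y$-nodes of its four initial registers. The trap also has:

c) a *link* of cost $L$ from the head of each valve to the node $p$ of the other wing;

d) an arc of cost $3L$ from the head of each valve to $o$, and an arc of cost 0 from $o$ to each end.

Here the valves include the first arcs of delayed valves. They are the only negative arcs. No arc of the trap enters $e$ or leaves an end, and $o$ leads only to ends, so the trap is acyclic.

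The paths $(e,x_R,y_R)$ for initial $R$, $(e,v,p)$ and $(e,u)$ are the twelve *strands*. Their *loads* are $|R|$, $Q$ and $Q$ respectively. Number the strands and their ends, and call the loads $b_1,\dots,b_{12}$.

**The network.** Take one *upper* trap with entrance $s$. Its $i$th end is the entrance of the $i$th of twelve *lower* traps. The $j$th end of the $i$th lower trap is a sink with demand $b_ib_j$.

Multiply all costs in the lower traps by an integer $\Lambda$ greater than $M$ times the number of valves in a trap. When we work inside a lower trap, costs, node numbers and time are measured in units of $\Lambda$.

**Lemma 4:** No node number changes in a phase for a return arc. In a phase for a valve, neither $s$ nor the entrance of that valve's trap is lowered.

**Proof:** Call a node *supplied* if it is reachable from $s$ by a directed path of ordinary arcs with $r_{ij}\le0$. Initially all sinks and all tails of valves are supplied. Every directed path from $s$ into a trap contains its entrance. So the lemma follows if supplied nodes stay supplied.

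Augmentations do not change modified costs. Consider a lowering in the phase for a valve $(\alpha,\beta)$. A supplying path to an unlabeled node contains no labeled node, so it is unaffected. In particular $\alpha$, and hence $\beta$, stay supplied. By Lemma 1a, both ends of any arc with flow are always supplied.

Take a labeling path to any labeled node. It uses no return arc, since $s$ is unlabeled. Its final stretch of forward arcs begins at $\beta$ or at an end of an arc with flow. The nodes of that stretch are lowered together, so the labeled node is supplied afterwards. ∎

**Lemma 5:** Suppose a valve is selected when all return arcs are full, the flow in its trap lies on the strands, and the node numbers in its trap lie in $(-1,0]$. Then this phase reproduces a Path computation on $H$, with the capacities multiplied by a common factor.

**Proof:** By conservation, the strands carry a common multiple $\kappa$ of their loads. The return arcs cannot be crossed, and the traps meet only in cut nodes. So a simple admissible path between two nodes of this trap stays inside it.

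Let the valve $(\alpha,\beta)$ belong to the first wing. Let $u,v,p$ denote nodes of the second wing. We show that the second machine is driven by
$$\theta=1-\pi_v .$$
Let $\xi$ be the time since the phase began. The phase lasts longer than $4L-1$. Consider the period in which $\xi\le2L$ and $\theta<\Theta$. All node numbers in the trap then exceed $-2L-1$. So every valve of the trap has negative modified cost, and $o$ cannot be reached.

We claim that throughout this period:

> (∗) The links leaving the second wing and its arcs $(e,y_R)$ are empty. Its valves $(e,x_R)$ have their starting flows. The arcs $(v,p)$ and $(e,u)$ have equal positive flows.

Assume (∗) has held so far. The second machine can then be entered only from $e$, or from $p$ through $v$. By Lemma 4, $e$ is unlabeled during every lowering. Hence a node of that machine is lowered only when $v$ is, which gives (D1). Also $\pi_u=\pi_e>-1$, so $\pi_u-\pi_v>\theta-2$, which gives (D2).

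By (D1) and $L>\Theta$, the links leaving the second wing are not admissible. So an augmenting path that uses this wing crosses it once, either from $p$ to $e$ or from $e$ to $p$.

Suppose it crosses from $e$ to $p$. It must leave $p$ backward along a link, to a node $z$ of the first wing. That link has flow, so $\pi_z\le-L$. The rest of the path runs from $z$ to $\alpha$ inside the first wing, and Lemma 1b gives $\pi_\alpha-\pi_z\le C$. But $\alpha$ is not lowered in this phase, so $\pi_\alpha-\pi_z>L-1>C$. This is a contradiction.

The crossing therefore has the form $p,v,\dots,u,e$, which gives (D3). It reduces the flows on $(v,p)$ and $(e,u)$ equally, and uses no other arc named in (∗).

All flow reaching $u$ within the machine passes through $x$-nodes. These are fed from outside only by the four valves $(e,x_R)$, so this flow is at most
$$\kappa(2F_1+F_2+1)<\kappa Q .$$
Thus $(e,u)$ keeps positive flow, and (∗) persists.

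Finally, Lemma 1 gives $\pi_v=\pi_p\le\pi_\beta+L\le L-\xi$. Hence $\theta$ reaches $\Theta$ by the time $\xi=L+\Theta-1<2L$. Lemma 3 applies. ∎

**Proof of Theorem 2:** Call a trap *intact* until one of its valves is selected. We need three facts.

*1. An intact trap has node numbers in $(-1,0]$.* By Lemma 4, a phase for a lower valve lowers only nodes of that lower trap, other than its entrance. So an intact upper trap has zero node numbers. An intact lower trap is lowered only in phases for upper valves. Each of these lasts at most $M$ in the original units, and together they last less than $\Lambda$.

In particular, the valves of an intact trap are out of kilter. Every run therefore selects a valve of every trap.

*2. The flow in an intact trap lies on its strands.* By Fact 1, no arc of positive cost in the trap is admissible. An augmenting path that leaves the strands must enter a non-initial $x$-node or $y$-node. From such an $x$-node it can reach only other such nodes. From such a $y$-node it can reach only middle nodes of delayed valves. In neither case can it return to a strand or leave the trap. So augmentations use only strand arcs of the trap.

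*3. After a phase for a valve, every sink in or below its trap has its demand met.* When $(\alpha,\beta)$ comes into kilter, $\pi_\beta=\pi_\alpha-4L\le-4L$. Each sink in question is reachable from $\beta$ through $o$, followed if necessary by a strand of a lower trap. The positive costs on this path sum to $3L$. By Lemma 1b the sink has a negative node number, so it was labeled during some lowering. Its return arc was full at that moment, since otherwise $s$ would have been labeled. Return arcs never lose flow.

Now consider the first selection of an upper valve.

If no lower trap is intact at that moment, all return arcs are full by Fact 3. By Facts 1 and 2, Lemma 5 applies to the upper trap.

Otherwise some lower trap is intact. By Fact 3, all return arcs are full at the end of the current phase. A valve of that lower trap is selected later, and Lemma 5 applies at the first such selection.

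The statement for $H_n$ follows from Lemma 2. All of $F_1$, $M$ and $\Lambda$ are then $2^{O(n)}$. ∎

## Sensitivity Analysis

Suppose a problem with non-negative costs has been solved, some zero costs are made negative, and Out-of-Kilter is restarted from the old solution. Fewer sinks then suffice.

**Corollary:** There are such restarts, on shortest path problems with $O(n)$ nodes and arcs, that take at least $2^n$ augmentations for every choice of augmenting paths:

a) with one sink, an old flow on two paths, and a prescribed order of the arcs;

b) with twelve sinks, in the first phase, whichever arc is selected.

**Proof:** For a), take the network of Theorem 1 for $H_n$ and join its two sinks by valves to a single new sink $t$. Start with $|R|$ units on $s,x_R,y_R,t$ for each initial register $R$. No augmenting path for a trigger can pass through $t$, so the proof of Theorem 1 applies.

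For b), take a single trap for $H_n$ whose ends are the sinks, and start with the loads on the strands. Lemmas 4 and 5 hold with the same proofs.

In both cases the starting flow, with $\pi=0$, is in kilter for the costs $\max(d_{ij},0)$. ∎

## Efficiency with One or Two Sinks

The last theorem shows that Theorem 1 needs two sinks, that Theorem 2 needs at least three, and that both need large demands.

**Theorem 3:** Consider any shortest path problem, with the zero start.

a) If the demands have sum $B$ and greatest common divisor $\gamma$, every phase has at most $B/\gamma$ augmentations. With one sink it has at most one.

b) With two sinks, arcs and paths can be chosen so that every phase has at most two augmentations.

**Proof:** a) All flows remain multiples of $\gamma$. Each augmentation increases the flow on the selected arc, and in an acyclic network that flow cannot exceed $B$.

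b) Select the return arcs first. The first demand is sent along a directed path $P_1$. Given an augmenting path for the second, replace everything up to its last node on $P_1$ by a part of $P_1$. The second demand is then also sent along a directed path $P_2$.

We keep the flow in the form "$b_1$ units on $P_1$ plus $b_2$ units on $P_2$". We use the following observation. If all backward arcs of an augmenting cycle lie on $P_i$, adding the cycle to $P_i$ gives a non-negative integral unit flow. In an acyclic network this is a new path, and it contains the selected arc.

Select an out-of-kilter arc of $P_1\cup P_2$ whenever there is one. Let $(\alpha,\beta)$ be the selected arc and $P$ an augmenting path. By acyclicity, every augmenting path has a backward arc.

Suppose $(\alpha,\beta)$ lies on neither path. Then all arcs of $P_1\cup P_2$ are in kilter and can be crossed both ways. Let $w$ and $w'$ be the first and last nodes of $P$ on $P_1\cup P_2$, with $w$ on $P_1$, say. Between them, go backward along $P_1$ to $s$ and then forward along $P_1$ or $P_2$. The resulting walk contains an augmenting path whose backward arcs all lie on $P_1$. If they all lie on $P_2$ as well, it carries $b_1+b_2$ and reroutes both paths. Otherwise it carries $b_1$ and reroutes $P_1$.

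Suppose $(\alpha,\beta)$ lies on one path only, say $P_1$. Let $w$ be the last node of $P$ on the part of $P_1$ from $\beta$ onward. Let $w'$ be the next node of $P$ on the part of $P_1$ up to $\alpha$. Follow $P_1$ from $\beta$ to $w$, then $P$ to $w'$, then $P_1$ to $\alpha$. The backward arcs of this augmenting path lie on $P_2$ only. It carries $b_2$ and reroutes $P_2$.

Each augmentation puts the selected arc on at least one more path. Once it lies on both, no further augmentation is possible. ∎

For $H_n$, the phase in Theorem 1 has more than $B/7$ augmentations. So the bound in a) is attained within a factor of seven, on networks with $O(\log B)$ arcs. We do not know the least number of sinks for which every run can be made exponential. It lies between 3 and 144.

## REFERENCES

1. Disser, Y., and M. Skutella, "The Simplex Algorithm Is NP-Mighty," *ACM Transactions on Algorithms* 15 (2018), Article 5. arXiv:1311.5935.
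2. Edmonds, J., and R. M. Karp, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *J. ACM* 19 (1972), 248–264.
3. Ford, L. R., Jr., and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.
4. Fulkerson, D. R., "An Out-of-Kilter Method for Minimal-Cost Flow Problems," *J. SIAM* 9 (1961), 18–27.
5. Ghiyasvand, M., "A New Polynomial-Time Implementation of the Out-of-Kilter Algorithm Using Minty's Lemma," *Control and Cybernetics* 43 (2014), No. 1.
6. Johnson, D. B., "A Note on Dijkstra's Shortest Path Algorithm," *J. ACM* 20 (1973), 385–388.
7. Minty, G. J., "Monotone Networks," *Proc. Roy. Soc. London, Ser. A* 257 (1960), 194–212.
8. Zadeh, N., "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," *Mathematical Programming* 5 (1973), 255–266.
9. Zadeh, N., "A Simple Alternative to the Out-of-Kilter Algorithm," Technical Report No. 35, Department of Operations Research, Stanford University, 1979.
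10. Zwick, U., "The Smallest Networks on Which the Ford–Fulkerson Maximum Flow Procedure May Fail to Terminate," *Theoretical Computer Science* 148 (1995), 165–170.
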